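# A Short Proof of the Structured Mean Field Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouchard-Côté and Jordan showed that the cost of structured mean field inference depends on whether the approximating forest is $v$-acyclic or $b$-acyclic. In the first case each tree can be optimized exactly. In the second, they obtain the gradient by constructing auxiliary exponential families and composing two Jacobian matrices. We prove the same formulas and complexity bounds without this construction. Each moment to be differentiated is an entry of a matrix product in which a given coordinate occurs in at most one factor, so the whole calculation reduces to the derivative of a weighted average.

## 1 Introduction

Mean field methods bound the log partition function of a graphical model from below by optimizing over a tractable family of distributions. In the structured version (Saul and Jordan 1996, Wiegerinck 2000), this family is usually specified by a spanning forest. Each edge left out of the forest contributes an expectation to the objective, and an optimizer needs the derivatives of these expectations with respect to the marginals of the forest.

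Bouchard-Côté and Jordan (2009), henceforth BJ, established a dichotomy for these derivatives. If no omitted edge has both ends in a given tree, that tree admits an exact block update in linear time (their Proposition 5). Otherwise the derivatives still have an explicit form, computable in time proportional to the number of retained edges times the number of omitted potentials (their Proposition 6). The second statement carries the difficulty. Their proof designs an exponential family for each omitted potential, runs inference in it to differentiate its partition function, and transports the result to the original coordinates through a second Jacobian. We know of no later proof of this statement. Liu and Ihler (2010) recover $v$-acyclic mean field as a limit of reweighted belief propagation, and leave the connection with the $b$-acyclic case open.

In this paper we prove both statements for discrete pairwise models, the setting of the two propositions, and for forests with any number of components. Our proof of the second statement is one application of the quotient rule. It involves no auxiliary model, no change of parameters and no call to an inference algorithm.

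The tools are familiar. The partial products we use are the forward and backward vectors of a Markov chain, whose link with differentiation is explained by Eisner (2016). Darwiche (2000) exploits the linearity of a probability in each conditional table. Laskey (1993) differentiates with respect to row-normalized tables, and her formulas would give another route to the result. That route passes through logarithmic derivatives and inference in a conditioned model, which here is the auxiliary model of BJ; we need neither step. For the first statement, we use the independence observation of BJ and the classical Kullback-Leibler argument for block updates.

Section 2 fixes notation. Section 3 contains the proof and checks that it yields the formulas of BJ. Section 4 uses an example to show that the results are sharp, and Section 5 concludes.

## 2 Background

We keep the notation of BJ wherever possible.

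### 2.1 Exponential families on forests

Let $G=(V,E)$ be a simple graph and $\mathcal X$ a finite state space. The potentials $\phi_f$ are the indicators of vertex and edge states, indexed by $F=(V\times\mathcal X)\cup(E\times\mathcal X^2)$. Each edge has a fixed orientation, but we allow $((w,v),(y,x))$ as another name for $((v,w),(x,y))$.

Let $G'=(V,E')$ be an acyclic subgraph, and let $F'\subseteq F$ index its potentials. For $\zeta\in\mathbb R^{F'}$, put

$$q_\zeta(y)=\exp\Big\{\sum_{f\in F'}\zeta_f\phi_f(y)-A(\zeta)\Big\},\qquad y\in\mathcal X^V,$$

where $A$ is the log partition function. The vector $\tau=\nabla A(\zeta)$ lists the vertex and edge marginals of $q_\zeta$. We write $\mathcal N$ for the set of these vectors and $Y$ for a random configuration with law $q_\zeta$.

We use the following textbook facts about forests (Wainwright and Jordan 2008):

- $\mathcal N$ consists of the positive, normalized vertex and edge tables that agree under marginalization. Each $\tau\in\mathcal N$ determines the law of $Y$, and hence its entropy $H(\tau)$.
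- Distinct components of $G'$ are independent, and the variables along a path of $G'$ form a Markov chain.
- Sum-product computes $\nabla A(\zeta)$ in time $O(|F'|)$.

As in BJ, running times may suppress a factor $|\mathcal X|^2$.

### 2.2 Convex duality

Let $q$ be the law with marginals $\tau\in\mathcal N$. Taking the expectation of $\log(q/q_\zeta)$ under $q$ gives

$$\langle\zeta,\tau\rangle+H(\tau)=A(\zeta)-\mathrm{KL}(q\,\|\,q_\zeta). \tag{1}$$

The left side therefore has the unique maximizer $\tau=\nabla A(\zeta)$ on $\mathcal N$. The identity also shows that $H(\tau)=\min_\zeta\{A(\zeta)-\langle\zeta,\tau\rangle\}$ is concave.

### 2.3 The mean field objective

Split the parameters of the model on $G$ into $\omega\in\mathbb R^{F'}$ and $\vartheta\in\mathbb R^{F\setminus F'}$. Structured mean field maximizes

$$L(\tau)=\langle\omega,\tau\rangle+\langle\vartheta,\Gamma(\tau)\rangle+H(\tau) \tag{2}$$

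over $\mathcal N$. The *embedding* $\Gamma$ supplies the omitted moments:

$$\Gamma_g(\tau)=\mathbb P(Y_a=s,\,Y_b=t),\qquad g=((a,b),(s,t))\in F\setminus F'.$$

**Definition 1 (BJ)** *The embedding Jacobian $J$ has entries $J_{f,g}=\partial\Gamma_g/\partial\tau_f$, for $f\in F'$ and $g\in F\setminus F'$.*

At a point $\tau$, the objective has the same directional derivatives in $\mathcal N$ as the concave function (1) with $\zeta$ frozen at $\omega+J(\tau)\vartheta$. So $\tau$ is stationary exactly when

$$\tau=\nabla A\big(\omega+J(\tau)\vartheta\big). \tag{3}$$

## 3 The embedding Jacobian

An omitted edge closes a cycle with $G'$ exactly when its ends lie in the same tree. The graph property of BJ can therefore be stated as follows.

**Definition 2 (BJ)** *A component of $G'$ is $v$-acyclic if no edge of $E\setminus E'$ has both ends in it, and $b$-acyclic otherwise. The forest is $v$-acyclic if all its components are, and $b$-acyclic otherwise.*

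### 3.1 Connected components and the form of the embedding

A superscript $(c)$ denotes restriction to component $c$. In particular, $J^{(c)}$ consists of the rows of $J$ indexed by $F'^{(c)}$. By independence, $\mathcal N$ is a product over components, while $A$ and $H$ are sums over components. Thus (3) splits into one equation per tree.

Fix $g=((a,b),(s,t))\in F\setminus F'$. If $a$ and $b$ lie in different trees, then

$$\Gamma_g=\tau_{a,s}\,\tau_{b,t}. \tag{4}$$

Column $g$ of $J$ then has two nonzero entries: $\tau_{b,t}$ in row $(a,s)$, and $\tau_{a,s}$ in row $(b,t)$.

Otherwise, let $a=p_0,p_1,\dots,p_k=b$ be the path joining them in $G'$, where $k\ge2$. Write $T_i(x,y)=\tau_{(p_{i-1},p_i),(x,y)}$ for the table of its $i$th edge, and set

$$M_1=T_1,\qquad M_i(x,y)=\frac{T_i(x,y)}{\sum_z T_i(x,z)}\quad(2\le i\le k).$$

Here $M_1$ is the joint law of the first two variables on the path, and the other $M_i$ are transition matrices. By the Markov property,

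$$\Gamma_g=(M_1M_2\cdots M_k)(s,t). \tag{5}$$

The coordinates of $\tau$ satisfy linear constraints, so partial derivatives must refer to a particular formula for $\Gamma$. We use (4) and (5). These are the same functions that BJ differentiate, with their nested sums written as a matrix product.

### 3.2 Optimization of $v$-acyclic components

Let component $c$ be $v$-acyclic, and hold the other blocks of $\tau$ fixed. No product (5) involves $\tau^{(c)}$, and each product (4) has at most one factor from $\tau^{(c)}$. Hence $\Gamma$ is affine in $\tau^{(c)}$, the matrix $J^{(c)}$ is constant, and

$$L(\tau)=\big\langle\omega^{(c)}+J^{(c)}\vartheta,\ \tau^{(c)}\big\rangle+H^{(c)}(\tau^{(c)})+\text{const}.$$

Applying (1) to the tree $c$ proves:

**Proposition 3** *If component $c$ is $v$-acyclic, then $J^{(c)}$ does not depend on $\tau^{(c)}$, and each of its entries is available in constant time. With the other blocks fixed, the unique maximizer of $L$ is*

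$$\tau^{(c)}=\nabla A^{(c)}\big(\omega^{(c)}+J^{(c)}\vartheta\big),$$

*which one run of sum-product evaluates in time $O(|F'^{(c)}|)$.*

This is Proposition 5 of BJ. In both statements the time bound refers to the evaluation of $\nabla A^{(c)}$. Assembling its argument takes a further constant time per edge leaving the component.

### 3.3 Optimization of $b$-acyclic components

It remains to differentiate (5). With $e_s,e_t$ denoting standard basis vectors, define the partial products

$$\alpha_0=e_s^{\top},\quad \alpha_i=\alpha_{i-1}M_i,\qquad\qquad \beta_k=e_t,\quad \beta_{i-1}=M_i\beta_i. \tag{6}$$

For each $i\in\{1,\dots,k\}$,

$$\Gamma_g=\sum_x\alpha_{i-1}(x)\,\beta_{i-1}(x).$$

A path uses each edge once, so neither $\alpha_{i-1}$ nor $\beta_i$ involves $T_i$. The coordinate $T_i(x,y)$ therefore enters this sum only through the single number $\beta_{i-1}(x)$.

For $i=1$, this number is $\sum_z T_1(x,z)\beta_1(z)$, and its derivative is $\beta_1(y)$. For $i\ge2$, it is a weighted average, and the quotient rule applies:

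$$\beta_{i-1}(x)=\frac{\sum_zT_i(x,z)\,\beta_i(z)}{\sum_zT_i(x,z)},\qquad \frac{\partial\beta_{i-1}(x)}{\partial T_i(x,y)}=\frac{\beta_i(y)-\beta_{i-1}(x)}{\sum_zT_i(x,z)}.$$

On $\mathcal N$ the denominator equals $\tau_{p_{i-1},x}$. In either case, multiplying by $\alpha_{i-1}(x)$ gives the entry of $J$.

The recursions (6) take $2k$ matrix-vector products, after which each entry takes constant time. The path itself is found in $O(k)$ steps by rooting the trees once in advance and repeatedly moving the deeper endpoint to its parent. Since $k\le|E'|$, we have proved:

**Proposition 4** *Let $g=((a,b),(s,t))\in F\setminus F'$ have both ends in one tree, and let $\tau\in\mathcal N$. For $f=((v,w),(x,y))$ with $(v,w)=(p_{i-1},p_i)$,*

$$J_{f,g}(\tau)=\begin{cases}\mathbf 1[x=s]\,\beta_1(y) & \text{if } i=1,\\[4pt] \dfrac{\alpha_{i-1}(x)}{\tau_{v,x}}\,\big\{\beta_i(y)-\beta_{i-1}(x)\big\} & \text{if } i\ge2.\end{cases} \tag{7}$$

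*All other entries of column $g$ vanish, and the entries (7) can be computed together in time $O(k)$. For any $b$-acyclic forest, all nonzero entries of $J$ can thus be computed in time $O(|E'|\times|F\setminus F'|)$.*

This completes the proof of the dichotomy.

### 3.4 Relation to auxiliary exponential families

BJ express their answer in terms of their auxiliary family. We check that it is (7) in different notation.

That family gives the interior states $(y_1,\dots,y_{k-1})$ the weight $\prod_{i=1}^kM_i(y_{i-1},y_i)$, where $y_0=s$ and $y_k=t$. Let $Z^{[g]}=\Gamma_g$ be the total weight, and let $\mu^{[g]}$ be the marginals of the normalized weights. For an interior vertex $p_j$, and for $f$ as in Proposition 4 with $1<i<k$, summing the weights gives

$$Z^{[g]}\mu^{[g]}_{p_j,x}=\alpha_j(x)\beta_j(x),\qquad Z^{[g]}\mu^{[g]}_f=\alpha_{i-1}(x)\,\frac{\tau_f}{\tau_{v,x}}\,\beta_i(y).$$

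On the first edge, $\alpha_1(y)=\tau_f$ when $x=s$. On the last edge, $\beta_k(y)=\mathbf 1[y=t]$, and $\beta_{k-1}(x)=\tau_f/\tau_{v,x}$ when $y=t$. Substituting these identities in (7) yields:

**Corollary 5** *With $f$ and $g$ as in Proposition 4,*

$$J_{f,g}(\tau)=Z^{[g]}\times\begin{cases}\dfrac{\mu^{[g]}_{w,y}}{\tau_f}\,\mathbf 1[x=s] & \text{if } v=p_0,\\[10pt] \mu^{[g]}_{v,x}\Big\{\dfrac{\mathbf 1[y=t]}{\tau_f}-\dfrac1{\tau_{v,x}}\Big\} & \text{if } v=p_{k-1},\\[10pt] \dfrac{\mu^{[g]}_f}{\tau_f}-\dfrac{\mu^{[g]}_{v,x}}{\tau_{v,x}} & \text{otherwise.}\end{cases}$$

This is Proposition 6 of BJ with one index corrected. Their second case is labeled $w=p_{k-1}$, but it describes the last edge of the path, where $v=p_{k-1}$. The example below confirms that the printed label is a misprint.

## 4 An example

Let $n=|\mathcal X|\ge2$, and let $U$ be the $n\times n$ matrix with all entries $1/n$. In a $b$-acyclic component $c$, give every vertex the uniform marginal and every edge the table $P/n$, where

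$$P=\varepsilon I+(1-\varepsilon)U,\qquad 0\le\varepsilon<1.$$

Then $P^j=\varepsilon^jI+(1-\varepsilon^j)U$. Let $g$ have both ends in $c$.

**The hypothesis of Proposition 3 is needed.** Equation (5) gives

$$\Gamma_g=\frac1{n^2}+\frac{\varepsilon^k}{n}\Big(\mathbf 1[s=t]-\frac1n\Big).$$

This has degree $k\ge2$ in $\varepsilon$, while $\tau^{(c)}$ is affine in $\varepsilon$. So $J^{(c)}$ depends on $\tau^{(c)}$ in every $b$-acyclic component.

**The cost in Proposition 4 is optimal for listing $J$.** Take $0<\varepsilon<1$. For $i\ge2$,

$$\beta_i(t)-\beta_{i-1}(t)=\varepsilon^{k-i}(1-\varepsilon)(1-1/n)>0,$$

and $\alpha_{i-1}$ and $\beta_1$ are positive. By (7), every edge of the path contributes a nonzero entry to column $g$. If $G$ is complete on $m$ vertices and $G'$ is a Hamiltonian path, then for fixed $n$ there are $\Theta(m^3)=\Theta(|E'|\times|F\setminus F'|)$ nonzero entries.

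**The index correction is needed.** Take $\varepsilon=0$ and $k=3$. The middle edge has $w=p_{k-1}$, and its entries in (7) vanish because $\beta_1=\beta_2\equiv1/n$. The second case of Corollary 5, if applied to this edge, would give $n^{-3}(n^2\mathbf 1[y=t]-n)\ne0$.

## 5 Conclusion

Both halves of the dichotomy can be read from the form of an omitted moment. Across two trees it is a product of two marginals, so it is affine in each block and the block update is exact. Within one tree it is an entry of a matrix product, and each factor depends on a single edge table. Differentiating that factor gives the embedding Jacobian, and storing the partial products gives the running time.
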